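# NULL BEHAVIOR OF THE LANGEVIN CLUSTERING LIKELIHOOD IN EVERY DIMENSION, WITH APPLICATION TO CHOOSING THE NUMBER OF CLUSTERS

Claude

*Autonomous unpublished manuscript*

**Abstract:** Spherical K-means maximizes the likelihood of a Langevin clustering model. For uniform data on the circle, Qiu, Wu, and Wu (2015) showed that the maximized log-likelihood per observation converges to approximately $\log K$ plus a constant, and they based the criterion ICCC on this limit. We treat $n$ uniform points on $S^{d-1}$ for all $d\ge2$ and $2\le K\le n/2$. Put $u=3+\min(d,\log K)$. With high probability, the log-likelihood ratio per observation lies between $G(\log K-C\log u)$ and $G(\log K+4)$. Here $C$ is absolute, and $G$ is an explicit function determined by $d$ and $n/K$, with $n/K$ rounded up in the lower bound. The order $\log u$ is optimal. When $dK=O(n)$, the same statistic equals $\log K+\frac12(dK/n-1)\log u+O(\log\log u)$. Consequently, if $d$ and the largest candidate $K_{\max}$ tend to infinity with $dK_{\max}/n\to c<\infty$, then on uniform data ICCC selects one cluster when $c<1$ and nearly $K_{\max}$ clusters when $c>1$.

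**Key words and phrases:** Clustering, directional statistics, high dimension, information criterion, Langevin distribution, second moment method.

## 1. Introduction

Standardized gene expression profiles and normalized text vectors are points on a sphere, often of high dimension. They are commonly grouped by the spherical K-means (SK-means) algorithm, which fits Langevin clusters with a common concentration (Banerjee et al. (2005)). The fit improves with the number of clusters $K$ even when the data have no structure. A rule for choosing $K$ has to account for this spurious gain.

Qiu, Wu, and Wu (2015) computed the gain on the circle. Their Theorem 1 states that, for uniform data and a fixed large $K$,

$$\frac1n\log\hat L_n(K)\xrightarrow{a.s.}G(K)\approx\log K-\frac12-\frac12\log\frac{2\pi^3}{3}.\tag{1.1}$$

They proposed the criterion $\mathrm{ICCC}(K)=-2\log\hat L_n(K)+2n\log K$ and asked for an extension to higher dimensions.

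If the dimension $d$ is fixed and $n\to\infty$ before $K\to\infty$, an extension follows from the strong law for K-means (Pollard (1981)) and quantization theory on manifolds (Gruber (2004)). The limit is again $\log K$ plus a constant. Wong (1984) and Graf and Luschgy (2002) let $K$ grow with $n$ in fixed dimension. Lossy coding theory covers large $d$ at the population level, where a logarithmic correction is familiar (Kostina and Verdú (2012)).

For $d$ proportional to $n$, the closest work is Banks et al. (2018). They bound the null K-means objective for Gaussian data by counting partitions, and their upper and lower detection thresholds differ by a factor $\sqrt2$ for large $K$. In the same regime, variational formulas for related problems have been conjectured (Montanari and Zhou (2024)) or proved (OpenAI (2026); Chen, Ho, and Issa (2026)). These works hold the number of components fixed while $n$ and $d$ grow.

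We give explicit finite-sample bounds whose only restrictions are $d\ge2$ and $2\le K\le n/2$. They show exactly when the term $\log K$ in (1.1) is correct to first order. For $dK=O(n)$ we also find the second term, which changes sign at $dK=n$. Section 2 states these results, Section 3 applies them to model selection, and Section 4 discusses their limits. All proofs are in the Supplementary Materials that follow the references.

## 2. Methods

### 2.1. Spherical K-means and its likelihood

Let $\mathbf x_1,\dots,\mathbf x_n\in S^{d-1}$. The optimal mean cosine similarity is

$$\bar R=\max_{\mu_1,\dots,\mu_K\in S^{d-1}}\frac1n\sum_{i=1}^n\max_k\langle\mathbf x_i,\mu_k\rangle=\max_{\zeta}\frac1n\sum_{k=1}^K\Big\|\sum_{i:\zeta_i=k}\mathbf x_i\Big\|,$$

where $\zeta$ ranges over class labels. The Langevin model gives $\mathbf x_i$ a density proportional to $\exp(\kappa\langle\mathbf x,\mu_{\zeta_i}\rangle)$. As in (1.1), $\hat L_n(K)$ is the likelihood maximized over the labels, the centers, and $\kappa\ge0$. We measure it against the uniform density:

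$$\ell_n(K)=\frac1n\log\hat L_n(K)+\log|S^{d-1}|=\sup_{\kappa\ge0}\{\kappa\bar R-\log Ee^{\kappa\xi}\}.\tag{2.1}$$

Here $\xi$ is one coordinate of a uniform point. The null hypothesis $H_0$ is that the observations are independent and uniform.

### 2.2. The maximum likelihood under the null hypothesis

Throughout,

$$\nu=\frac{d-1}2,\qquad u=3+\min(d,\log K),\qquad v(r)=-\nu\log(1-r^2).$$

For a real cluster size $m\ge2$, define

$$\Psi_m(r)=v(r)-\nu\Big\{\log\frac m{m-1}+\frac{\log(mr^2)}{m-1}\Big\},\qquad m^{-1/2}\le r<1,\tag{2.2}$$

and put $\Psi_m(r)=0$ for smaller $r$. On $[m^{-1/2},1)$ this function increases from $0$ to $\infty$. Let

$$G_m(t)=v\big(\Psi_m^{-1}(t)\big)\quad(t>0),\qquad G_m(t)=0\quad(t\le0).$$

For fixed $d$ and $t>0$, we have $G_m(t)\to t$ as $m\to\infty$.

**Theorem 1.** *There is an absolute constant $C$ such that, for all $d\ge2$, $K\ge2$ and $n\ge2K$, under $H_0$,*

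$$G_{\lceil n/K\rceil}(\log K-C\log u)\ \le\ \ell_n(K)\ \le\ G_{n/K}(\log K+4)\tag{2.3}$$

*with probability at least $1-3\exp(-n/u^6)$. The upper bound fails with probability at most $e^{-n/4}$.*

When $K$ divides $n$, the same function appears on both sides. The next result is sharper in a smaller range and involves no rounding.

**Theorem 2.** *For each $A>0$ there is a constant $C_A$ such that, for all $d\ge2$, $K\ge2$ and $n\ge2K$ with $dK\le An$, under $H_0$,*

$$\Big|\ell_n(K)-\log K-\frac12\Big(\frac{dK}n-1\Big)\log u\Big|\le C_A\log\log u\tag{2.4}$$

*with probability at least $1-2\exp(-n/\log^2u)$. The upper bound on $\ell_n(K)$ fails with probability at most $e^{-n}$.*

Since $u\le3+\log n$, both theorems hold eventually almost surely along any admissible sequence $(d_n,K_n)$. In fixed dimension they give $\ell_n(K)=\log K+O(1)$ over the whole range $2\le K\le n/2$. Letting $n\to\infty$ in (2.4) shows that $C\log u$ in (2.3) cannot be replaced by $o(\log u)$.

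**Corollary 1.** *Under $H_0$, let $K\to\infty$, with $n\ge2K$ and $d\ge2$ otherwise arbitrary.*

*(i) $\ell_n(K)/\log K\to1$ in probability if and only if $dK=o(n\log K)$.*

*(ii) If $n/K\to\infty$ and $dK/(n\log K)\to\gamma\in(0,\infty)$, then $\ell_n(K)/\log K$ converges in probability to the root $y>\gamma/2$ of $y-\frac\gamma2\log(2ey/\gamma)=1$.*

*(iii) If $K$ divides $n$ and $dK/(n\log K)\to\infty$, then*

$$\ell_n(K)=\frac{d-1}2\log\frac n{n-K}+(1+o_P(1))\sqrt{\frac{dK\log K}n}.$$

The upper bounds come from counting partitions or centers. For the lower bounds, we replace uniform points by planted clusters, one cluster at a time, and show that each replacement has very small relative entropy. Only the second moment for a single cluster is then needed.

## 3. Application to Choosing the Number of Clusters

ICCC was proposed for the circle, but its formula makes sense on any sphere. Theorem 2 shows how far it can be carried.

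**Corollary 2.** *Let $\hat K$ minimize $\mathrm{ICCC}(K)$ over $1\le K\le K_{\max}$. Suppose that $H_0$ holds, $d\to\infty$, $K_{\max}\to\infty$, and $dK_{\max}/n\to c\in[0,\infty)$. If $c<1$, then $P(\hat K=1)\to1$. If $c>1$, then $\hat K/K_{\max}\to1$ in probability.*

Theorem 1 supplies a penalty for every dimension. Leave $K=1$ unpenalized, and for $2\le K\le n/2$ use

$$-2\log\hat L_n(K)+2nG_{n/K}(\log K+4).\tag{3.1}$$

Because $\ell_n(1)\ge0$, a union bound shows that under $H_0$ the smallest minimizer is $K=1$ with probability at least $1-ne^{-n/4}$. Computing the penalty requires solving one monotone scalar equation.

## 4. Discussion

The $\log K$ law remains correct to first order exactly when $dK=o(n\log K)$. As a penalty in high dimension, however, $\log K$ already fails once $dK/n$ has a limit above one.

Our estimates do not identify bounded additive terms, so (1.1) remains more precise in its own limit. When $K$ does not divide $n$ and $dK/n$ is large, rounding can widen the gap in (2.3). The results concern the global optimum under $H_0$. We make no claim about local optima found by algorithms, or about the power of (3.1) under alternatives.

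# Supplementary Materials

## S1. Preliminary Estimates

The letter $C$ denotes an absolute constant and $C_A$ a constant depending only on $A$. Both may change between occurrences. The symbol $\asymp$ hides absolute positive factors.

The density of $\xi$ is $c_d(1-s^2)^{(d-3)/2}$, with $c_d\asymp\sqrt d$. A cap of height $r$ is a set $\{\mathbf x:\langle\mathbf x,\mu\rangle\ge r\}$. Its probability is $\sigma(r)=P(\xi\ge r)$.

We use two standard concentration bounds (Hoeffding (1963); Ledoux (2001)). A function $F$ of $N$ independent uniform points satisfies

$$\log Ee^{s(F-EF)}\le N\tau^2s^2/2\qquad(s\in\mathbb R)\tag{S1}$$

with $\tau=(d-1)^{-1/2}$ if it is 1-Lipschitz in each argument. It satisfies (S1) with $\tau=1/2$ if changing one argument changes it by at most 1. Each tail at distance $y$ from the mean then has probability at most $\exp\{-y^2/(2N\tau^2)\}$.

The first lemma collects classical estimates. Part (c) is the random coding argument of information theory.

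**Lemma S1.**

*(a) $v(\bar R)\le\ell_n(K)\le v(\bar R)+\bar R^2$.*

*(b) On $[0,1)$, the function $e^{v(r)}\sigma(r)$ is nonincreasing and is $\asymp\{1+\min(d,v(r))\}^{-1/2}$.*

*(c) For $1\le J\le K$ there is $r_J\ge0$ with $v(r_J)\ge\log J-\frac12\log u-C$ such that every finite data set admits $J$ centers with mean cosine similarity at least $r_J$.*

*Proof.* (a) The derivative of the supremum in (2.1) at $\bar R=r$ is the root $\kappa$ of $I_{d/2}(\kappa)/I_{d/2-1}(\kappa)=r$. Amos (1974) gives

$$\frac\kappa{\nu+\sqrt{\kappa^2+(\nu+1)^2}}\le\frac{I_{d/2}(\kappa)}{I_{d/2-1}(\kappa)}\le\frac\kappa{\nu+\sqrt{\kappa^2+\nu^2}}.$$

Inverting these bounds yields

$$v'(r)\le\kappa\le\frac r{1-r^2}\Big(\nu+\sqrt{\nu^2+d(1-r^2)}\Big)\le v'(r)+2r.$$

Now integrate from $0$.

(b) A change of variable gives

$$e^{v(r)}\sigma(r)=\frac{c_d}{2\nu}\int_0^\infty e^{-y}\big(1-e^{-(v(r)+y)/\nu}\big)^{-1/2}dy.$$

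Both assertions follow, since $1-e^{-x}\asymp\min(1,x)$.

(c) Let $M$ be the maximum of $J$ independent copies of $\xi$. Independent uniform centers achieve $r_J=EM\ge0$ on average.

By (b), we can choose $v_0=\log J-\frac12\log u-C$ so that $J\sigma(r)\ge e^{v_0-v(r)}$ whenever $r\ge 0$ and $v(r)\le v_0$. We may assume $v_0>0$, and we write $v_0=v(r_0)$ with $r_0>0$. The variable $Y=(v_0-v(M_+))_+$ satisfies $P(Y>y)\le\exp(-e^y)$ for $y\ge0$. Also

$$r_0-M_+\le\frac{(1-r_0^2)(e^{Y/\nu}-1)}{r_0}\le\frac{e^{2Y}-1}{v'(r_0)}.$$

Finally, $EM_-\le2^{-J}d^{-1/2}$ and $v'(r_0)\le2\sqrt{\nu\log J}\,J^2$. Convexity gives $v(EM)\ge v_0-v'(r_0)(r_0-EM)\ge v_0-C$. ∎

Given $m\ge2$ and $t>0$, let $r=\Psi_m^{-1}(t)$ and define

$$\rho=\frac{mr^2-1}{m-1},\quad\lambda=\frac\rho{1-\rho},\quad\theta_a=\frac{a\lambda}{1+a\lambda},\quad\phi(a)=a\log(1+\lambda)-\log(1+a\lambda).$$

Write $\theta=\theta_m$. Direct calculation gives

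$$\theta=\frac\rho{r^2}=\frac{m\rho}{1+(m-1)\rho},\qquad t=\frac{\nu\phi(m)}{m-1},\qquad\Psi_m'(r)=\theta v'(r).\tag{S2}$$

In particular, $\Psi_m$ is convex and $G_m'\ge1$ on $(0,\infty)$.

**Lemma S2.** *We have $\nu\rho\theta\le\min(\nu,2t)$. With $z=\nu/(m-1)$,*

$$z/2\le G_m(t)-t\le z\{1+\log(2+\min(\nu,2t)/z)\}.$$

*Proof.* We have $\rho\theta\le1$ and

$$t=\int_0^\lambda\frac{\nu ms\,ds}{(1+s)(1+ms)}\ge\frac{\nu\rho\theta}2.$$

With $x=(m-1)\rho$, it follows that $z(x-1)\le zx^2/(1+x)\le\nu\rho\theta\le\min(\nu,2t)$. Insert $mr^2=1+x$ in (2.2), and use $1/m\le\log\{m/(m-1)\}\le1/(m-1)$. ∎

## S2. The Upper Bounds

### S2.1. Theorem 1

Take $m=n/K$ and $t=\log K+3$. Put $\alpha=mr^2$ and $\beta=1-\rho$, so that $K(\alpha-1)=(n-K)(1-\beta)$.

Fix a partition into $K$ nonempty classes of sizes $n_k$. For vectors $\mathbf y_i\in\mathbb R^d$, define

$$B(\mathbf y)=\sum_k\frac1{n_k}\Big\|\sum_{\zeta_i=k}\mathbf y_i\Big\|^2,\qquad W(\mathbf y)=\sum_i\|\mathbf y_i\|^2-B(\mathbf y),$$

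and let $U=\frac12(1-\alpha^{-1})B-\frac12(\beta^{-1}-1)W$.

Take $\mathbf y_i=s_i\mathbf x_i$ with independent $\chi_d$ radii $s_i$. These vectors are standard Gaussian, so $B(\mathbf y)$ and $W(\mathbf y)$ are independent chi-squared variables. Hence

$$Ee^{U(\mathbf y)}=\alpha^{Kd/2}\beta^{(n-K)d/2}.\tag{S3}$$

Within class $k$, replace $s_i$ by $\tilde s_i=\bar s_k+\sqrt\beta(s_i-\bar s_k)$, where $\bar s_k$ is the class mean. This linear map is doubly stochastic and has determinant $\beta^{(n-K)/2}$. The $\chi_d$ density is log-concave, so the map does not decrease the product density. The relative entropy of $\tilde s$ with respect to $s$ is therefore at most $-\frac{n-K}2\log\beta$. With $\tilde{\mathbf y}_i=\tilde s_i\mathbf x_i$, Jensen's inequality gives

$$E(e^{U(\mathbf y)}\mid\mathbf x)\ge\beta^{(n-K)/2}\exp E(U(\tilde{\mathbf y})\mid\mathbf x).\tag{S4}$$

Let $q=\operatorname{Var}s_1\le1$. For $i,j$ in class $k$,

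$$E\tilde s_i\tilde s_j=e_k+q\beta1(i=j),\qquad e_k=d-q+q(1-\beta)/n_k\in[d-1,d].$$

It follows that

$$E(B(\tilde{\mathbf y})\mid\mathbf x)\ge(d-1)B(\mathbf x),\qquad E(W(\tilde{\mathbf y})\mid\mathbf x)\le dW(\mathbf x)+(n-K)\beta.$$

On the event $B(\mathbf x)\ge nr^2=K\alpha$, we have $W(\mathbf x)\le(n-K)\beta$, and so $E(U(\tilde{\mathbf y})\mid\mathbf x)\ge-(n-K)$. By (S3) and (S4),

$$P(B(\mathbf x)\ge nr^2)\le e^{n-K}\alpha^{K/2}(\alpha^K\beta^{n-K})^\nu\le e^{-(n-K)(t-3/2)}.$$

Some optimal partition has $K$ nonempty classes, and for it $n\bar R^2\le B(\mathbf x)$ by Cauchy–Schwarz. There are at most $K^n/K!\le(eK)^{n-K}$ partitions with $K$ nonempty classes. Thus $P(\bar R\ge r)\le e^{-(n-K)/2}\le e^{-n/4}$. When $\bar R<r$, Lemma S1(a) gives $\ell_n(K)\le G_m(t)+1\le G_m(t+1)$. ∎

### S2.2. Theorem 2

Put $c=dK/n$, $v_0=\log K-\frac12\log u>0$, and $\eta=1/(4\log u)$. For a fixed set of at most $K$ centers, let $V_i=v((\max_k\langle\mathbf x_i,\mu_k\rangle)_+)$. Since $1+\min(d,v_0)\asymp u$, Lemma S1(b) gives $P(V_i>v_0+y)\le Ce^{-y}$ for $y\ge0$. Therefore

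$$Ee^{(1-\eta)(V_i-v_0)}\le C/\eta.$$

Given $x>0$, define $r>0$ by $v(r)=v_0+x$, and put $\delta^2=(1-r^2)/(8u)$. The sphere has a $\delta$-net with at most $(C/\delta)^{d-1}\le Ke^x(Cu)^\nu$ points. The net has at most $\{e^{1+x}(Cu)^\nu\}^K$ subsets of size at most $K$.

Suppose $\bar R\ge r$. Each optimal center is the direction of its class sum. Moving the centers to the net therefore leaves mean cosine at least $r(1-\delta^2/2)$. Convexity and $\nu r^2\le\min(\nu,v(r))\le u+x$ give, for the new centers,

$$\frac1n\sum_iV_i\ge v(r)-\frac{\nu r^2}{8u}\ge v_0+x-1-\frac x{8u}.$$

Markov's inequality and a union bound now yield

$$\frac1n\log P(\bar R\ge r)\le C_A+\log\log u+\frac c2\log u-\Big(1-\eta-\frac Kn-\frac1{8u}\Big)x.$$

Since $K/n\le\min(1/2,A/d)$ and $u\le d+3$, we have

$$\eta+K/n+1/(8u)\le\min(7/8,\ C_A/\log u).$$

For $x=\frac c2\log u+C_A'\log\log u$ with $C_A'$ large, the probability is thus at most $e^{-n}$. Lemma S1(a) completes the proof. ∎

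## S3. A Replacement Lemma

Building a partition one class at a time is familiar from random graph coloring (Matula (1987)). We control the accumulated error by the entropy method of Marton (1986).

Let $m\ge2$ be an integer. Let $Q$ be an exchangeable, rotation-invariant law on $(S^{d-1})^m$ with a bounded density relative to the uniform law. Write $f_a$ for the density of $a$ coordinates and $M_a=E_0f_a^2$, where $E_0$ denotes expectation under uniformity. Then $M_0=M_1=1$.

For an integer $1\le J\le K$, let $H$ be the size of the intersection of two independent uniform $m$-subsets of a set of size $mJ$. Put $b=m/J$. A given $a$-set lies in a uniform $m$-subset with probability at most $J^{-a}$. Hence, for $2\le a\le m$ and $0\le s\le1$,

$$P(H=a)\le\binom maJ^{-a}\le\min\Big\{\frac{b^a}{a!},\ b\Big(\frac{2em}{aJ}\Big)^{a-1}\Big\},\qquad Ee^{sH}\le\Big(1+\frac{e^s-1}J\Big)^m\le e^{2sb}.\tag{S5}$$

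**Lemma S3.** *Let $F$ be a symmetric function of $mK$ points, of either type in (S1). Let $\mathbf Y$ consist of $K-J$ clusters with law $Q$ and $mJ$ uniform points, all independent. If $\log EM_H\le\varepsilon^2b$, then*

$$E_0F\ge EF(\mathbf Y)-\sqrt2\,\tau\varepsilon mK.$$

*Proof.* Let $\mathbf Y_j$ consist of $j$ independent clusters and $m(K-j)$ uniform points. For $j<K-J$, set aside $N=mJ$ of the uniform points and condition on all other points.

Let $P_0$ be the law of the $N$ points. Let $P_1$ be the law obtained by placing a $Q$-cluster at a uniformly chosen $m$-subset of them. By symmetry, replacing $P_0$ by $P_1$ turns $EF(\mathbf Y_j)$ into $EF(\mathbf Y_{j+1})$. Moreover,

$$D_{KL}(P_1\|P_0)\le\log E_0(dP_1/dP_0)^2=\log EM_H.$$

The entropy inequality and (S1) give $s(E_1F-E_0F)\le\varepsilon^2b+N\tau^2s^2/2$ for all $s>0$. Optimizing in $s$ shows that each replacement raises the mean by at most $\sqrt2\tau\varepsilon m$. Sum over $j$. ∎

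## S4. The Lower Bound in Theorem 1

Put $m=\lceil n/K\rceil$ and $t=\log K-C_1\log u$. We choose a large absolute constant $C_0$, and then $C_1$. We may assume $t>0$.

If $d<C_0m$, Lemma S2 gives $G_m(t)\le t+C\log u$, with $C$ depending only on $C_0$. Parts (a) and (c) of Lemma S1 then prove the bound for every data set.

Assume from now on that $d\ge C_0m$. Since also $K>u^{C_1}$, the choice of $C_0$ and $C_1$ makes $u$ exceed any prescribed absolute constant. We use this to absorb constants into powers of $u$. With the notation of (S2), Lemma S2 gives

$$d\rho\theta\le8u,\qquad m\rho\le9u,\qquad dm\rho^2\le80u^2,\qquad d\theta^2\le8um.\tag{S6}$$

### S4.1. A cluster law with small marginal densities

Conditioning to control a second moment is a standard device; see Banks et al. (2018). We apply it to a law built from Gram matrices.

**Lemma S4.** *There is a law $Q$ as in Section S3, supported on $\{\|\sum_{i\le m}\mathbf x_i\|\ge mr\}$, such that for $2\le a\le m$,*

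$$M_a\le u^2e^{a/u^7}\ \text{ if }a\le mu^{-20},\qquad M_a\le u^2(u^Ce^t)^{a-1}\ \text{ otherwise.}$$

*The constant $C$ does not depend on $C_0$ or $C_1$.*

*Proof. Step 1: a planted law.* Let $\Gamma'$ be the Gram matrix of $m$ independent uniform points, and put $\Gamma=\rho\mathbf 1\mathbf 1^\top+(1-\rho)\Gamma'$. Let $\tilde Q$ be the law of a uniformly rotated configuration in $\mathbb R^d$ with Gram matrix $\Gamma$.

The Gram matrix of $a\le m$ uniform points has density proportional to its determinant raised to the power $(d-a-1)/2$ (Muirhead (1982, Section 5.1)). Given the Gram matrix, both $\tilde Q$ and the uniform law are uniform over rotations. Thus, for an index set $I$ of size $a$, the marginal density of $\tilde Q$ on its support is

$$\tilde f_I=(1-\rho)^{-a(a-1)/2}\Big(\frac{\det\Gamma_I'}{\det\Gamma_I}\Big)^{(d-a-1)/2}=\frac{(1+\lambda)^{a(d-2)/2}}{(1+\lambda\mathbf 1^\top(\Gamma_I')^{-1}\mathbf 1)^{(d-a-1)/2}}.$$

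Put $Z_I=a^{-1}\mathbf 1^\top\Gamma_I'\mathbf 1-1$. By Cauchy–Schwarz, $\mathbf 1^\top(\Gamma_I')^{-1}\mathbf 1\ge a/(1+Z_I)$. Also

$$\log\frac{1+a\lambda}{1+a\lambda/(1+Z)}\le\theta_aZ_+\qquad(Z>-1).$$

Consequently,

$$\log\tilde f_I\le\nu\phi(a)+\frac a2\log(1+(a-1)\rho)+\frac d2\theta_a(Z_I)_+.\tag{S7}$$

*Step 2: conditioning.* For $2\le a<m$, put $j=\min(a,m-a)$ and $y_a=3j\log(um/j)$. Let $\mathcal E$ be the event that

$$0\le Z_{\{1,\dots,m\}}\le\frac1{u\sqrt d},\qquad Z_I\le2\sqrt{\frac{y_a}d}+\frac{2y_a}d\quad\text{whenever }2\le|I|=a<m.$$

A uniform point satisfies $Ee^{\langle\mathbf z,\mathbf x\rangle}\le e^{\|\mathbf z\|^2/(2d)}$. Integrating over a Gaussian $\mathbf z$ shows that the moment generating function of $d(1+Z_I)$, at positive arguments, is at most that of $\chi_d^2$. The Chernoff bound of Laurent and Massart (2000, Lemma 1) therefore shows that each condition on a proper subset fails with probability at most $e^{-y_a}$. These probabilities sum to at most $2\sum_{j\ge1}(2u)^{-2j}\le u^{-2}$.

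For the first condition, split the points into two groups of sizes $m_1,m_2\ge m/3$, with statistics $Z_1,Z_2$. Then

$$mZ_{\{1,\dots,m\}}=m_1Z_1+m_2Z_2+2\sqrt{m_1m_2(1+Z_1)(1+Z_2)}\,\xi,$$

where $\xi$ is independent of $(Z_1,Z_2)$. Every $Z_I$ has mean zero and variance at most $2/d$. So $|Z_1|,|Z_2|\le3/\sqrt d$ with probability at least $1/2$.

In that case the first condition asks $\xi$ to lie in an interval of length at least $1/(2u\sqrt d)$ inside $[-8/\sqrt d,8/\sqrt d]$. This has probability at least $1/(Cu)$. Hence $\tilde Q(\mathcal E)\ge u^{-2}$.

Take $Q=\tilde Q(\cdot\mid\mathcal E)$. On $\mathcal E$,

$$\Big\|\sum_i\mathbf x_i\Big\|^2\ge\rho m^2+(1-\rho)m=m^2r^2.$$

The marginal density of $Q$ on $I$ is at most $u^2\tilde f_I$, and it vanishes unless $Z_I$ meets its condition. Since $M_a\le\sup f_a$, it remains to bound (S7) under that condition. For $a<m$, the last term of (S7) is at most $\theta_a(\sqrt{dy_a}+y_a)$.

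*Step 3: small subsets.* Suppose $2\le a\le mu^{-20}$. Then (S6) gives $\rho\le1/2$, so $\lambda\le2\rho$. Also $y_a\le mu^{-18}$, $\phi(a)\le a^2\lambda^2/2$, and $\theta_a\le a\lambda$. By (S6), the three terms of (S7) are at most $Cau^{-18}$, $Cau^{-19}$ and $Cau^{-8}$. Their sum is at most $a/u^7$.

*Step 4: large subsets.* Suppose $a>mu^{-20}$ and $a\ge2$. The middle term of (S7) is at most $Ca\log u$. Since $\phi$ is convex and $\phi(1)=0$, the first term is at most $(a-1)t$. If $m-a\le mu^{-20}$, including the case $a=m$, then $d\theta^2\le8um$ bounds the last term by $Ca$.

Otherwise $j>mu^{-20}$, so $y_a\le63j\log u$. On $[1,a+j]$ we have $\phi''\ge\theta_a^2/(4a^2)$. Comparing $\phi$ with its chord on this interval, and using $\nu\phi(a+j)\le(a+j-1)t$, gives

$$\nu\phi(a)\le(a-1)t-\frac{d\theta_a^2j}{64a}.$$

This extra negative term absorbs the fluctuation, because

$$\theta_a\sqrt{dy_a}-\frac{d\theta_a^2j}{64a}+y_a\le\frac{16ay_a}j+y_a\le Ca\log u.$$

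In every case (S7) is at most $(a-1)(t+C\log u)$. ∎

### S4.2. Choice of $J$

Let $J_0=\lfloor K/u^2\rfloor$. Take $J=J_0$ if $m/J_0\le u^{-9}$, and $J=\lfloor J_0/u^{17}\rfloor$ otherwise. Then $Ku^{-20}\le J\le Ku^{-2}$, and either $b\le u^{-9}$ or $b\ge u^8$.

Since $e^t/J\le u^{20-C_1}$, Lemma S4 and (S5) show that, for $C_1$ large, the terms with $a\ge2$ and $a>mu^{-20}$ contribute at most $u^{-8}b$ to $EM_H$. If $b\le u^{-9}$, then

$$EM_H\le1+Cu^2b^2+u^{-8}b.$$

If $b\ge u^8$, then

$$EM_H\le u^2e^{2b/u^7}+u^{-8}b\le2u^2e^{2b/u^7}.$$

Either way $\log EM_H\le u^{-6}b$, so Lemma S3 applies with $\varepsilon=u^{-3}$.

### S4.3. Completion of the proof

Generate the data as a uniformly random $n$-subset of $mK\le2n$ independent uniform points. We show that, with probability at least $1-2\exp(-n/u^6)$,

$$\Psi_m'(r)(r-\bar R)\le C.\tag{S8}$$

Convexity then gives $\Psi_m(\bar R)\ge t-C$. Thus $\ell_n(K)\ge G_m(t-C)$, which proves the theorem.

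*Case $\lambda\le1$.* Let $F$ be the optimal total cosine similarity of the $mK$ points. It is 1-Lipschitz in each point. Using its optimal centers on the subsample shows that $E\bar R\ge E_0F/(mK)$.

Each planted cluster contributes at least $mr$ to $F(\mathbf Y)$. A group of $m$ uniform points contributes at least $\sqrt m(1-1/d)$ on average, because $\sqrt{1+Z}\ge1+Z/2-Z^2/2$. By Lemma S3 and (S1), except with probability $e^{-n/(4u)}$,

$$r-\bar R\le u^{-2}(r-m^{-1/2}+d^{-1})+C(du)^{-1/2}.$$

Here $1-r^2\ge1/4$, so (S2) and (S6) give $\Psi_m'(r)\le4dr\theta\le C\sqrt{du}$. Also $r-m^{-1/2}\le\rho/r$, so $\Psi_m'(r)(r-m^{-1/2})\le4d\rho\theta\le Cu$. This proves (S8).

*Case $\lambda>1$.* Now $\theta\ge\rho>1/2$, so $d\le32u$ and $m\le u$. Let $F$ be the largest number of disjoint $m$-subsets whose sums have norm at least $mr$. Changing one point changes $F$ by at most 1. Lemma S3 gives $E_0F\ge K(1-2u^{-2})$. By (S1), except with probability $\exp(-2n/u^6)$, there are $K-J_1$ such subsets, where $J_1=\lceil3K/u^2\rceil$.

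Select them before subsampling, and give each its mean direction as center. Assign each covered point the loss $1-\langle\mathbf x_i,\mu_k\rangle$, where $\mu_k$ is its center, and assign the other points loss zero. These losses lie in $[0,m(1-r)]$ and have mean at most $1-r$. By Hoeffding's inequality for sampling without replacement, their subsample mean is at most $(1-r)(1+1/u)$, except with probability $\exp(-2n/u^4)$.

At most $8n/u^2$ observations are uncovered. We use the remaining $J_1$ centers for them. By Lemma S1(c) and $\log u\le C\nu$, their mean loss is at most $1-r_{J_1}^2\le CK^{-1/\nu}$. This is at most $C(1-r)$, because (2.2) gives $v(r)\le\log K+2\nu$.

Thus $r-\bar R\le C(1-r)/u$. Since $\Psi_m'(r)\le d/(1-r)$ and $d\le32u$, (S8) follows. ∎

## S5. The Lower Bound in Theorem 2

Put $h=\log u$ and $c=dK/n$. If $c\le1/h$, or if $u$ is bounded in terms of $A$, Lemma S1(a) and (c) suffice. We therefore assume that $c>1/h$ and that $u$ is large.

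Let $m=\lceil n/K\rceil$, $c'=2\nu/m$, and $J=\lfloor K/h\rfloor$. Then $m\ge d/A$, $0\le c-c'\le C_A/d$, and $c'\ge1/(2h)$. In this section $r$ is defined by

$$\sigma:=\sigma(r)=h^3u^{-c'/2}/K.$$

Lemma S1(b) gives

$$w:=v(r)=\log K+\frac{c-1}2\log u-3\log h+O_A(1),\qquad\sigma\asymp\frac{e^{-w}}{\sqrt u},\qquad r^2\asymp\frac ud.\tag{S9}$$

Let $Q$ be the law of $m$ independent uniform points in a cap of height $r$ with a uniform random center. For two such caps whose centers have inner product $\xi=\cos\alpha$, write the probability of their intersection as $\sigma^2g(\xi)$. Then $M_a=Eg(\xi)^a$ and $Eg(\xi)=1$. In particular, $M_a^{1/(a-1)}$ is nondecreasing for $a\ge2$. Write $\omega=a/m$.

*Step 1: overlaps with $a\ge2$ and $\omega>u^{-6}$.* Let $T=\tan^2(\alpha/2)$. The intersection lies in the cap of height $r\sqrt{1+T}$ about the midpoint of the two centers. The monotonicity in Lemma S1(b) gives

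$$g(\xi)\le\sigma^{-1}\exp\Big(-\frac{\nu r^2T}{1-r^2}\Big),\qquad P(T\le y)\le(4y)^\nu.$$

The second bound implies $Ee^{-sT}\le\Gamma(\nu+1)(4/s)^\nu\le(4\nu/s)^\nu$. Using (S9) and $\sqrt u\le C^\nu$, we obtain

$$M_a\le\sigma^{-a}e^{-w}\Big(\frac4{ar^2}\Big)^\nu\le\sigma^{-(a-1)}\Big(\frac{C_A}{\omega u}\Big)^\nu.$$

For $\omega\ge u^{-1/2}$, the last base is at most $u^{-1/4}$. Hence

$$M_a^{1/(a-1)}\le Kh^{-3}u^{c'/2}\Big(\frac{C_A}{\omega u}\Big)^{c'/(2\omega)}\le C_AKh^{-3}e^{-1/(32\omega)}.$$

For the last inequality, replace the exponent by $c'/2$ when $\omega\ge1/8$. When $\omega<1/8$, use $u^{-1/(4\omega)}\le u^{-1-1/(8\omega)}$ and $c'h\ge1/2$.

For $u^{-6}<\omega<u^{-1/2}$, comparison with $a=\lceil m/\sqrt u\rceil$ gives the bound $C_AKh^{-3}e^{-\sqrt u/64}$. Thus $M_a^{1/(a-1)}\le C_AKh^{-3}\omega$ for all $\omega>u^{-6}$. By (S5), these terms contribute at most $C_Ab/h^2$ to $EM_H$.

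*Step 2: overlaps with $2\le a\le mu^{-6}$.* If such an $a$ exists, then $d\ge u^5$ and $a/d\le u^{-5}$. It follows that $w\le2u$ and $r^2\le1/2$.

Project a uniform point onto the plane of the two centers. The projection has a uniform angle and an independent length $L$, with $P(L>y)=(1-y^2)_+^{(d-2)/2}$. Therefore

$$\sigma^2g(\cos\alpha)=\frac1{2\pi}E\big[(2\arccos(r/L)-\alpha)_+;\,L>r\big].$$

For $\xi=\cos\alpha\ge0$, differentiation and Bernoulli's inequality give

$$-\frac{d}{d\alpha}g(\cos\alpha)=\frac1{2\pi\sigma^2}\Big(1-\frac{2r^2}{1+\xi}\Big)_+^{(d-2)/2}\le Cue^{2w\xi}.$$

The function $g$ is nondecreasing. Also $g(0)\le1$, because for a uniform point $P(x_2\ge r\mid x_1)$ decreases with $|x_1|$. Hence $g(\xi)\le e^{Cu|\xi|}$. By (S1),

$$M_a\le\exp(Cua/\sqrt d+Cu^2a^2/d)\le e^{a/u}.$$

*Step 3: covering the sample.* The first two steps and (S5) give

$$\log EM_H\le\log(e^{2b/u}+C_Ab/h^2)\le C_Ab/h^2.$$

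Extend the data to $mK$ uniform points. Apply Lemma S3 to the largest number of points covered by $K-J$ caps of height $r$, and then apply (S1). Except with probability $\exp(-n/h^2)$, some $K-J$ caps cover all but $C_An/h$ observations.

Use the remaining $J$ centers for the uncovered observations. Lemma S1(c) gives $\bar R\ge r-(C_A/h)(r-r_J)_+$, where $v(r_J)\ge w-C_Ah$. Since $h\le C\nu$,

$$v'(r)(r-r_J)_+\le\frac{2\nu(r^2-r_J^2)_+}{1-r^2}\le2\nu(e^{C_Ah/\nu}-1)\le C_Ah.$$

Convexity yields $\ell_n(K)\ge v(\bar R)\ge w-C_A$. Together with (S9), this proves the bound. ∎

## S6. Proofs of the Corollaries

*Proof of Corollary 1.* Both arguments of $G$ in (2.3) are asymptotic to $\log K$, and $z=\nu/(m-1)\asymp dK/n$ for both values of $m$. Part (i) follows from the two bounds in Lemma S2.

In (ii), $z/\log K\to\gamma/2$ and $G:=G_m(t)=O(\log K)=o(\nu)$. Hence $mr^2\sim G/z$, and (2.2) becomes

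$$t=G-z\log(eG/z)+o(\log K).$$

The condition $mr^2\ge1$ selects the stated root.

In (iii), $\nu\rho\theta\le2t$ forces $m\lambda\to0$, so $t\sim\nu m\lambda^2/2$. Therefore

$$G_m(t)-\nu\log\frac m{m-1}=\nu\log(1+\lambda)\sim\sqrt{2\nu t/m}.$$

Since $m=n/K$ and $d\to\infty$, this is the stated expansion. ∎

*Proof of Corollary 2.* The estimate $\hat K$ maximizes $\ell_n(K)-\log K$. With probability tending to one, the upper bound in (2.4) holds for all $2\le K\le K_{\max}$ and the lower bound holds at $K_{\max}$.

Suppose $c>1$, and let $u_*$ be the value of $u$ at $K_{\max}$. The objective at $K_{\max}$ is $\frac12(c-1+o(1))\log u_*$. For any fixed $\epsilon>0$, it is at most $\frac12\{((1-\epsilon)c-1)_++o(1)\}\log u_*$ uniformly over $K\le(1-\epsilon)K_{\max}$. The case $K=1$ is included because $\ell_n(1)\le\ell_n(2)$. Thus $\hat K/K_{\max}\to1$ in probability.

Suppose $c<1$. The objective is nonnegative at $K=1$. By (2.4), it is negative for all $K$ above some constant. It remains to treat each fixed $K\ge2$, and here $d/n\to0$.

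By contraction, the Rademacher complexity of a maximum of $K$ function classes is at most the sum of their complexities. Each linear class has complexity at most $n^{-1/2}$. Symmetrization therefore gives, for every real $y$,

$$\sqrt d\,E\bar R\le y+KE(\sqrt d\,\xi-y)_++2K\sqrt{d/n}\ \longrightarrow\ y+KE(N-y)_+,$$

where $N$ is standard normal. Take $s=\sqrt{2\log K}$ and $y=s-1/s$. Since $x_+<e^{sx-1}/s$ except at one point, the limit is strictly less than $s$. By (S1) and Lemma S1(a), $P(\ell_n(K)<\log K)\to1$. ∎
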